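# How Much Can Time Reversibility Improve Double Machine Learning? Sharp Bounds for Gaussian Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciganovic, D'Amario and Tancioni (2026) use time reversibility to train the nuisance functions in Double Machine Learning, and show that their estimator has the oracle variance. We determine how far below that variance reversibility allows one to go. The setting is Local Projections in a reversible Gaussian vector autoregression of any dimension, where the controls contain the relevant lags but the lag order is not imposed as a restriction. We derive the local asymptotic minimax bound and attain it, under Lasso-type nuisance rates, by averaging the score with its mirror image. Our main result is that the variance can fall by a factor of at most $1+\kappa^2$, where $\kappa$ bounds the condition number of the spectral density matrix at each frequency. This holds for all horizons and all linear combinations of responses. Bivariate examples with growing horizon and lag order show that the constant is best possible for every $\kappa$. For impact effects, the largest possible factor is of exact order $\kappa$. We also find the exact constants for first-order autoregressions and the limiting gain at long horizons.

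## 1. Introduction

Double Machine Learning (DML) estimates a low-dimensional effect as precisely as an oracle that evaluates the same score at the true nuisance functions (Chernozhukov et al., 2018). Ciganovic, D'Amario and Tancioni (2026), henceforth CDT, carry this property over to time series. For an outcome $y_t$, a policy variable $d_t$ and controls $X_t$, they study the partially linear Local Projections (LPs)

$$
y_{t+h}=\theta_hd_t+g_h(X_t)+\epsilon_{t,h},\qquad d_t=m_0(X_t)+\xi_t,\qquad h=0,\dots,H. \tag{1.1}
$$

Their Reverse Cross-Fitting (RCF) scheme appeals to time reversibility in order to train on blocks read backwards. Their main theorem states that RCF has the oracle variance.

Reversibility also makes the score valid when it is read backwards, and RCF does not use this. Suppose that $d_t$ is white noise and $y_t$ is an independent AR(1) with root $\mu$. At $h=1$ the score is $d_t(y_{t+1}-\mu^2y_{t-1})$, and its mirror image is $d_t(y_{t-1}-\mu^2y_{t+1})$. Their average is

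$$
\tfrac12(1-\mu^2)\,d_t(y_{t+1}+y_{t-1}).
$$

Its long-run variance is smaller by the factor $2/(1-\mu^2)$, which exceeds ten at $\mu=0.9$. Reading the sample in both directions can therefore be worth much more than a second independent sample.

This paper asks how large such gains can be. We work with reversible Gaussian vector autoregressions (VARs) whose lags are included in $X_t$, the leading case in CDT. The argument has three parts.

First, we find the efficiency bound $V^{\rm rev}$ when reversibility is known and the lag order is not imposed. A symmetrized DML estimator attains it under Lasso-type nuisance rates, even with more variables than observations.

Second, we compare $V^{\rm rev}$ with the variance $V$ of RCF. If the spectral density matrix has condition number at most $\kappa$ at each frequency, then

$$
\frac{V}{1+\kappa^2}\ \preceq\ V^{\rm rev}\ \preceq\ V .
$$

Neither the dimension, the lag length nor the horizon enters the constant, and we construct examples showing that it cannot be improved for any $\kappa$. At horizon zero, the largest gain lies between $\kappa/100$ and $(1+\kappa)^2/(4\kappa)$. These are our main results.

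Third, we compute the gain in familiar cases. For a VAR(1) with spectral radius $\rho$, the sharp limit is $2(1+\rho^2)/(1-\rho^2)$. For a fixed process, the gain tends to $2/(1+s_d)$ as the horizon grows, where $s_d<1$ is the share of outcome variance due to the policy shock. RCF is thus inefficient at long horizons for every process in our class.

The closest earlier work is Greenwood and Wefelmeyer (1999). They prove that symmetrized empirical averages of functions of two consecutive observations are efficient for reversible Markov chains; see also Schick and Wefelmeyer (2002). Our estimator applies their symmetrization principle to an orthogonal score with high-dimensional nuisances. Likelihood expansions for Gaussian series go back to Davies (1973), and Sueishi (2026) gives efficiency bounds under finitely many time-series moment restrictions.

Without reversibility, LPs are known to be efficient when the lag order is left unrestricted (Xu, 2023; see also Plagborg-Møller and Wolf, 2021). Guo, Wang and Xu (2026) obtain gains from a different source, the restrictions implied by a finite lag order. The link between prediction problems and weighted inequalities for conjugate functions, which we use below, is due to Helson and Szegő (1960). To our knowledge, sharp limits on what reversibility contributes to the estimation of impulse responses have not been obtained before.

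Section 2 presents the estimator and the efficiency bound. Section 3 gives the sharp limits to the gain. Section 4 works out examples and examines the assumptions. Section 5 concludes, and Appendix A contains the proofs.

## 2. Inference with Mirror Scores

### 2.1. The mechanics of time reversal

Let $Z_t\in\mathbb R^n$ be a centered stationary Gaussian process, observed for $t=1,\dots,T$. Let $d_t$ and $y_t$ be two distinct coordinates, and let $w_t$ collect some of the others, possibly none. The controls are

$$
X_t=(w_t',Z_{t-1}',\dots,Z_{t-L}')'\in\mathbb R^p .
$$

Let $m'X_t$ and $\beta_h'X_t$ be the projections of $d_t$ and $y_{t+h}$ on $X_t$, and put

$$
\xi_t=d_t-m'X_t,\qquad \chi_{t,h}=y_{t+h}-\beta_h'X_t,\qquad \sigma^2=E\xi_t^2,
$$

$$
\theta_h=E[\xi_t\chi_{t,h}]/\sigma^2,\qquad \epsilon_{t,h}=\chi_{t,h}-\theta_h\xi_t .
$$

Gaussian conditional means are linear, so (1.1) holds exactly, with conditionally centered errors. The target is $\theta=(\theta_0,\dots,\theta_H)'$. The normalized oracle score is

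$$
\psi_t=\sigma^{-2}\xi_t\epsilon_t,\qquad \epsilon_t=(\epsilon_{t,0},\dots,\epsilon_{t,H})'.
$$

The *mirror image* $Q_t^{\leftarrow}$ of a statistic $Q_t$ is obtained by replacing every $Z_{t+j}$ with $Z_{t-j}$, keeping the coefficients fixed. Write $\Omega(Q,\tilde Q)=\sum_k\operatorname{Cov}(Q_k,\tilde Q_0)$ and $\Omega(Q)=\Omega(Q,Q)$, and define

$$
\psi^s_t=\tfrac12(\psi_t+\psi_t^{\leftarrow}),\qquad V=\Omega(\psi),\qquad V^{\rm rev}=\Omega(\psi^s).
$$

The entry $V_{hh}$ is the oracle variance of CDT at horizon $h$. If the process is reversible, mirroring is an involution that preserves $\Omega$. Symmetrization is then an orthogonal projection, and

$$
\Omega(\psi,\psi^s)=V^{\rm rev}\preceq V. \tag{2.1}
$$

We use the following spectral notation. Let $z=e^{i\omega}$, and let $\int$ denote the average over the unit circle. A prime denotes the transpose, a star the conjugate transpose, and $\|\cdot\|$ the Frobenius norm. Real and imaginary parts are taken entrywise. The spectral density is $f(z)=\sum_k\Gamma(k)z^k$, where $\Gamma(k)=EZ_{t+k}Z_t'$.

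A linear form $\sum_ja_j'Z_{t+j}$ has *symbol* $a(z)=\sum_ja_jz^j$. The product of two forms with symbols $a$ and $b$ has symbol $G=ab^*+ba^*$, and this extends linearly to quadratic statistics. For such statistics, direct calculation and Isserlis' formula give

$$
EQ_t=\tfrac12\int\operatorname{tr}(Gf),\qquad \Omega(Q,\tilde Q)=\tfrac12\int\operatorname{tr}(Gf\tilde Gf). \tag{2.2}
$$

Mirroring conjugates the symbol, so symmetrization replaces $G$ by $\operatorname{Re}G$.

### 2.2. The symmetrized DML estimator

Let $\mathcal T$ be $\{1,\dots,T\}$ without its first and last $\max(L,H)$ dates. Split $\mathcal T$ into adjacent blocks $B_1,\dots,B_K$ of length $T/K+O(1)$. On $B_k$, form residuals $\hat\xi_t$ and $\hat\chi_{t,h}$ from fold-specific estimates $\hat m_k$ and $\hat\beta_{h,k}$. The RCF estimator and its symmetrized version are

$$
\hat\theta_h=\frac1K\sum_{k=1}^K\frac{\sum_{t\in B_k}\hat\xi_t\hat\chi_{t,h}}{\sum_{t\in B_k}\hat\xi_t^2},
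\qquad
\hat\theta^s_h=\frac1K\sum_{k=1}^K\frac{\sum_{t\in B_k}(\hat\xi_t\hat\chi_{t,h}+\hat\xi_t^{\leftarrow}\hat\chi_{t,h}^{\leftarrow})}{\sum_{t\in B_k}\{\hat\xi_t^2+(\hat\xi_t^{\leftarrow})^2\}} .
$$

The second estimator needs no additional nuisance fit.

### 2.3. Assumptions

**Assumption 1 (Gaussian autoregression).** $Z_t$ is a stable Gaussian VAR of order at most $L$, and $C_0^{-1}I\preceq f(z)\preceq C_0I$ on the unit circle.

In asymptotic statements, $L,H,K$ and $C_0$ are fixed, while $n$ and the law may depend on $T$. The matrices $V$ and $V^{\rm rev}$ are bounded. We take them to converge, passing to a subsequence if necessary, and use the same letters for their limits.

**Assumption 2 (Time reversibility).** $(Z_t)$ and $(Z_{-t})$ have the same law. Equivalently, every $\Gamma(k)$ is symmetric, or $f$ is real.

A footnote in CDT treats this property as automatic under Gaussianity. It is automatic for scalar series (Weiss, 1975), but it is a substantive restriction for vector series (Anděl, 1972), which is why it carries information. Bhandari (2026) develops tests of it.

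**Assumption 3 (Nuisance accuracy).** Let $\ell_T=\log(p\vee T)=o(T)$. Each of the errors $\delta=\hat m_k-m$ and $\delta=\hat\beta_{h,k}-\beta_h$ satisfies

$$
\|\delta\|_2=o_p(T^{-1/4}),\qquad \|\delta\|_1=o_p(\ell_T^{-1/2}).
$$

The training sample and its direction are unrestricted. The usual Lasso rates for $s$-sparse coefficients are $\sqrt{s\ell_T/T}$ and $s\sqrt{\ell_T/T}$ in these two norms (Basu and Michailidis, 2015). They meet Assumption 3 when $s\ell_T=o(\sqrt T)$.

### 2.4. Asymptotic properties

Fix $\tau_1,\tau_2\in\mathbb R^{H+1}$ and let $Q_t=\tau_1'\psi_t+\tau_2'\psi_t^{\leftarrow}$, with symbol $G$. Let $P_{T,Q}$ be the law of the sample from the Gaussian process with spectral density

$$
f_T=(f^{-1}-T^{-1/2}G)^{-1}.
$$

For large $T$, $f_T^{-1}$ is a positive definite trigonometric polynomial of degree at most $L+H$. By the matrix Fejér–Riesz theorem, this process is a stable VAR$(L+H)$. It is reversible when $\tau_1=\tau_2$.

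**Lemma 1 (Local experiment in any dimension).** *Under Assumptions 1–2 and the law $P_{T,0}$, we have $T^{-1/2}\sum_{t\in\mathcal T}Q_t\Rightarrow N(0,\Omega(Q))$ and*

$$
\log\frac{dP_{T,Q}}{dP_{T,0}}=\frac1{\sqrt T}\sum_{t\in\mathcal T}Q_t-\frac12\Omega(Q)+o_p(1).
$$

*Moreover, $\sqrt T\{\theta(P_{T,Q})-\theta\}\to\Omega(\psi,Q)$.*

**Lemma 2 (Linearization).** *Under Assumptions 1–3,*

$$
\sqrt T(\hat\theta-\theta)=\frac1{\sqrt T}\sum_{t\in\mathcal T}\psi_t+o_p(1),\qquad
\sqrt T(\hat\theta^s-\theta)=\frac1{\sqrt T}\sum_{t\in\mathcal T}\psi^s_t+o_p(1).
$$

**Theorem 1 (Efficiency bound under reversibility).** *Let Assumptions 1–2 hold. Write $P_{T,\tau}$ for the reversible law $P_{T,Q}$ with $Q=\tau'\psi^s$, and $\theta_{T,\tau}$ for its target.*

*(i) Let $\mathcal L\ge0$ be a loss whose sublevel sets are closed, convex and symmetric. Every estimator sequence $\check\theta$ satisfies*

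$$
\sup_{J\text{ finite}}\ \liminf_{T\to\infty}\ \max_{\tau\in J}E_{T,\tau}\,\mathcal L\big(\sqrt T(\check\theta-\theta_{T,\tau})\big)\ \ge\ E\,\mathcal L\big(N(0,V^{\rm rev})\big).
$$

*(ii) If Assumption 3 also holds, then under every $P_{T,\tau}$,*

$$
\sqrt T(\hat\theta^s-\theta_{T,\tau})\Rightarrow N(0,V^{\rm rev}),\qquad \sqrt T(\hat\theta-\theta_{T,\tau})\Rightarrow N(0,V).
$$

**Remark 1 (Scope of the bound).** Part (i) applies to every model that contains these alternatives. In particular, knowing that the process is Gaussian does not help. The bound need not apply when the exact lag order or other zero restrictions are imposed. Adding $H$ further lags to $X_t$ leaves $\psi_t$ unchanged, so the bound is the same if the target is the true recursive impulse response of each alternative.

## 3. Sharp Limits to the Gain

By Theorem 1, the largest possible improvement on RCF for a linear combination $c'\theta$, such as a cumulative response, is the *gain* $c'Vc/c'V^{\rm rev}c$. We bound it in terms of

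$$
\kappa=\inf_D\ \max_{|z|=1}\frac{\lambda_{\max}(Df(z)D')}{\lambda_{\min}(Df(z)D')},
$$

where $D$ ranges over real invertible matrices. This number measures how much the dynamics differ across linear combinations of the variables. It equals one when $f$ is a scalar function times a constant matrix, however persistent the process is.

Order the variables with $w_t$ first and $d_t$ next. Write $Z_t=\sum_{j\ge0}\Psi_ju_{t-j}$, with $u_t$ independent $N(0,I)$ and $\Psi_0$ lower triangular with positive diagonal. Then $f=\Psi\Psi^*$, where $\Psi(z)=\sum_j\Psi_jz^j$. Both $\Psi$ and $\Psi^{-1}$ are analytic on a neighborhood of the closed unit disc.

Let $e_d$ and $e_y$ be the coordinate vectors of $d_t$ and $y_t$. Since $X_t$ contains the lags, $\xi_t=\sigma u_{d,t}$ and

$$
c'\psi_t=u_{d,t}\sum_{j=0}^Hq_j'u_{t+j},\qquad e_d'q_0=0, \tag{3.1}
$$

for real vectors $q_j$ that depend on $c$. Define

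$$
q(z)=\sum_jq_jz^j,\qquad A=\Psi qe_d'\Psi^{-1},\qquad \nu=e_d'\Psi'f^{-1}\Psi q,\qquad \|M\|_f=\|f^{-1/2}Mf^{1/2}\|.
$$

**Lemma 3 (Variance identities).** *Under Assumptions 1–2,*

$$
c'Vc=\int\|q\|^2=\int\|\operatorname{Re}A\|_f^2+\int\|\operatorname{Im}A\|_f^2,
$$

$$
c'V^{\rm rev}c=\int\|\operatorname{Re}A\|_f^2+\frac12\int|\nu|^2 .
$$

Reversibility thus removes at most the imaginary part of $A$. Because $A$ is analytic, its imaginary part is the conjugate function of its real part, and this limits the gain.

**Theorem 2 (Largest possible gain).** *Under Assumptions 1–2, for all $n$, $L$, $H$ and all choices of $w_t$,*

$$
\text{(i)}\quad V\preceq(1+\kappa^2)\,V^{\rm rev},\qquad\qquad \text{(ii)}\quad V_{00}\le\frac{(1+\kappa)^2}{4\kappa}\,V^{\rm rev}_{00}.
$$

**Theorem 3 (Sharpness).** *Fix $\kappa_0\ge1$.*

*(i) For every $\eta>0$ and all sufficiently large $h$, there is a bivariate process with $\kappa\le\kappa_0$ and*

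$$
V_{hh}/V^{\rm rev}_{hh}>1+\kappa_0^2-\eta .
$$

*(ii) There is a four-variable process with $\kappa\le\kappa_0$ and $V_{00}/V^{\rm rev}_{00}\ge\kappa_0/100$.*

*Each process satisfies Assumptions 1–2 for some $L$ and $C_0$, with $w_t$ empty.*

The constant $1+\kappa^2$ is therefore exact, even for a single response. When all variables share the same dynamics, reversibility at most halves the variance and gives nothing on impact. As the dynamics become heterogeneous, the largest gain grows linearly in $\kappa$ on impact and quadratically when the horizon is unrestricted.

## 4. Examples

### 4.1. First-order autoregressions

**Proposition 1.** *Let Assumptions 1–2 hold and let $Z_t$ be a VAR(1). The eigenvalues $\lambda_1,\dots,\lambda_n$ of its autoregressive matrix are real, and*

$$
V\preceq\max_{i,j}\frac{2(1-\lambda_i\lambda_j)}{1-\lambda_i^2}\,V^{\rm rev},\qquad
V_{00}\le\max_{i,j}\frac{2(1-\lambda_i\lambda_j)}{2-\lambda_i^2-\lambda_j^2}\,V^{\rm rev}_{00}.
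$$

*For given eigenvalues, diagonal systems attain the second constant, and approach the first along suitable linear combinations as $H\to\infty$.*

Over systems with spectral radius at most $\rho$, the two constants have maxima $2(1+\rho^2)/(1-\rho^2)$ and $(1+\rho^2)/(1-\rho^2)$. If the eigenvalues are nonnegative, the impact gain is below two. The dynamic gain can still reach $2/(1-\rho^2)$, as the example in the introduction shows.

In that example, formula (A.3) gives the gain $2/(2-\mu^2)$ at $h=0$ and

$$
2\Big/\Big\{1-\frac{\mu^{2h}(1-\mu^4)}{1-\mu^{2h+2}}\Big\}\qquad\text{at }h\ge1 .
$$

**Table 1.** Asymptotic gain for a white-noise policy and an independent AR(1) outcome.

| | $h=0$ | $h=1$ | $h=2$ | $h=4$ | $h=8$ |
|---|---|---|---|---|---|
| $\mu=0.5$ | 1.14 | 2.67 | 2.13 | 2.01 | 2.00 |
| $\mu=0.9$ | 1.68 | 10.53 | 3.86 | 2.59 | 2.16 |

### 4.2. Local Projections at long horizons

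**Proposition 2.** *Fix a process satisfying Assumptions 1–2. Let $s_d=\sigma^2\sum_{j\ge0}\theta_j^2/\operatorname{Var}(y_t)$ be the share of outcome variance due to the policy shock. Then $s_d<1$ and*

$$
\lim_{h\to\infty}\frac{V_{hh}}{V^{\rm rev}_{hh}}=\frac2{1+s_d}.
$$

For a shock that explains little of the outcome, symmetrization nearly doubles the effective sample size at long horizons.

### 4.3. When the maintained assumptions fail

*Local irreversibility.* Take $Q=\tau'(\psi-\psi^s)$ in Lemma 1. By (2.1), Lemma 2 and Le Cam's third lemma, $\hat\theta$ remains centered, while $\hat\theta^s$ has asymptotic bias $-(V-V^{\rm rev})\tau$ on the $\sqrt T$ scale. Taking $Q=\tau'\psi$ instead gives the bound of Theorem 1(i) with $V$ in place of $V^{\rm rev}$. The whole improvement therefore rests on reversibility.

*Omitted lags.* Let $d_t$ and $y_t$ be independent copies of $x_t=-\rho x_{t-2}+u_t$, with spectral density $f_0$, and use no controls. Here $\kappa=1$. By (2.2), the gain at $h=1$ is $\int f_0^2\big/\int f_0^2\cos^2\omega$. It diverges as $\rho\uparrow1$, because $f_0^2$ concentrates at $\omega=\pm\pi/2$. Theorem 2 thus needs the lags in $X_t$.

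*Non-Gaussian dynamics.* Let $d_t$ be independent fair signs. Let $r_t$ be an independent stationary Markov chain on $\{-1,1\}$ that switches with probability $1-\delta$, and set $y_t=r_td_t$. Then $(d_t,y_t)$ is a reversible Markov chain and a martingale difference, with $f=I$. At $h=1$, the score $d_td_{t+1}r_{t+1}$ has long-run variance one. After shifting the mirror term by one date, the symmetrized score is $d_td_{t+1}(r_t+r_{t+1})/2$, with long-run variance $\delta$. The gain $1/\delta$ is unbounded, so Gaussianity cannot simply be dropped from Theorem 2.

## 5. Conclusions

In reversible Gaussian autoregressions, the oracle variance of Reverse Cross-Fitting is in general not the efficiency bound. Averaging the score with its mirror image attains the bound with the same nuisance fits. When the controls contain the lags and the lag order is not imposed, no estimator can improve by more than $1+\kappa^2$ in the local minimax sense, and this constant is exact.

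The results are first-order asymptotic and do not address finite-sample tuning. For impact effects beyond the VAR(1), we have found the order of the largest gain but not its exact constant.

## Appendix A: Proofs of Results

Constants $C<\infty$ and $\varrho<1$ depend only on $L,H,K,C_0$ and the fixed local parameters.

By Assumption 1, the covariance operator $(\Gamma(t-s))_{t,s\in\mathbb Z}$ has spectrum in $[C_0^{-1},C_0]$. Each residual has variance at most $C_0$, so its coefficient vector has Euclidean norm at most $C_0$. Also $C_0^{-1}\le\sigma^2\le C_0$. Hence the symbols of the scores have bounded rank and bounded norm, uniformly in $n$.

### Proof of Lemma 1

**Step 1 (Decay of inverses).** Let $\mathcal A$ be a symmetric operator indexed by a set of dates, with spectrum in $[(2C_0)^{-1},2C_0]$ and block bandwidth at most $L+H$. Expand

$$
\mathcal A^{-1}=(2C_0)^{-1}\sum_{j\ge0}\{I-\mathcal A/(2C_0)\}^j .
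$$

The $j$th term has bandwidth at most $j(L+H)$ and geometrically decreasing norm. The block of $\mathcal A^{-1}$ between two sets of dates at distance $k$ therefore has operator norm at most $C\varrho^k$ (compare Demko, Moss and Smith, 1984).

Apply this to the precision operator $\mathcal K$, which has symbol $f^{-1}$. It gives $\|\Gamma(k)\|_{\rm op}\le C\varrho^{|k|}$. By Isserlis' formula the autocovariances of $Q_t$ also decay geometrically, so $\operatorname{Var}(T^{-1/2}\sum_{\mathcal T}Q_t)\to\Omega(Q)$. Reversibility gives $EQ_t=0$.

**Step 2 (Precision matrix of the sample).** Let $\mathcal G_t$ be the symmetric matrix of the quadratic form $2Q_t$. It has rank at most four and norm at most $C$, and is supported within $\max(L,H)$ dates of $t$. The operator $\mathcal G=\sum_{t\in\mathbb Z}\mathcal G_t$ has symbol $G$. For $0\le s\le T^{-1/2}$, put $\mathcal K_s=\mathcal K-s\mathcal G$. For large $T$, Step 1 applies to $\mathcal K_s$ and its principal blocks.

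Let $\mathcal I=\{1,\dots,T\}$ and let $\mathcal O$ be its complement in $\mathbb Z$. The sample precision matrix is the Schur complement

$$
\mathcal S_s=\mathcal E_s'\mathcal K_s\mathcal E_s,\qquad \mathcal E_sx=\big(x,\,-\mathcal K_{s,\mathcal{OO}}^{-1}\mathcal K_{s,\mathcal{OI}}\,x\big).
$$

The rows of $\mathcal K_s\mathcal E_s$ in $\mathcal O$ vanish, as do the rows of $\partial_s\mathcal E_s$ in $\mathcal I$. Hence $\partial_s\mathcal S_s=-\mathcal E_s'\mathcal G\mathcal E_s$.

For $t\in\mathcal T$, we have $\mathcal E_s'\mathcal G_t\mathcal E_s=\mathcal G_t$. For other $t$, this matrix has rank at most four, and Step 1 bounds its norm by $C\varrho^{\operatorname{dist}(t,\mathcal I)}$. Summing over $t$ and integrating over $s$ gives

$$
\Delta:=\mathcal S_0-\mathcal S_{T^{-1/2}}=T^{-1/2}\Big(\sum_{t\in\mathcal T}\mathcal G_t+R\Big),\qquad \|R\|\le C. \tag{A.1}
$$

**Step 3 (Likelihood ratio).** Stack the sample in $\mathbf Z$, and put

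$$
\Lambda=\mathcal S_0^{-1/2}\Delta\mathcal S_0^{-1/2},\qquad \Xi=\tfrac12(\mathbf Z'\Delta\mathbf Z-\operatorname{tr}\Lambda).
$$

By (A.1), $\|\Lambda\|_{\rm op}\le CT^{-1/2}$, and $\Xi-T^{-1/2}\sum_{\mathcal T}Q_t$ has mean zero and variance $O(T^{-1})$. Thus $\operatorname{Var}\Xi=\|\Lambda\|^2/2\to\Omega(Q)$.

The variable $\Xi$ is a weighted sum of independent centered $\chi_1^2$ variables whose largest weight tends to zero. Lyapunov's theorem gives the normal limit. The log likelihood ratio equals

$$
\tfrac12\mathbf Z'\Delta\mathbf Z+\tfrac12\log\det(I-\Lambda)=\Xi-\tfrac14\|\Lambda\|^2+O(\|\Lambda\|_{\rm op}\|\Lambda\|^2),
$$

which is the stated expansion.

**Step 4 (Derivative of the target).** Uniformly in $z$ and in operator norm, $f_T=f+T^{-1/2}fGf+O(T^{-1})$. Let $W_t=(d_t,X_t')'$, and let $E_T$ denote expectation under $f_T$. Keeping the coefficients of $\epsilon_{t,h}$ at their original values,

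$$
\theta_h(P_{T,Q})-\theta_h=e_1'(E_TW_tW_t')^{-1}E_T[W_t\epsilon_{t,h}].
$$

The last vector has norm $O(T^{-1/2})$, because it vanishes under $f$. Replacing the inverse by $(EW_tW_t')^{-1}$ therefore costs $O(T^{-1})$. Since $e_1'(EW_tW_t')^{-1}W_t=\xi_t/\sigma^2$, the display equals $E_T\psi_{t,h}+O(T^{-1})$. By (2.2), this is $T^{-1/2}\Omega(\psi_{\cdot,h},Q)+O(T^{-1})$. $\square$

### Proof of Lemma 2

**Step 1 (Concentration).** Let $x_t$ and $\tilde x_t$ be any two of $\xi_t$, $\epsilon_{t,h}$, the entries of $X_t$, and their mirror images. The centered sum of $x_t\tilde x_t$ over $B_k$ is a weighted sum of at most $2T$ independent centered $\chi^2_1$ variables, with weights bounded by $C$.

Write $\mathbb P_k$ for the block average. Bernstein's inequality bounds the probability that $|(\mathbb P_k-E)x\tilde x|>\eta$ by $2e^{-T\eta^2/C}$ for $\eta\le1$. A union bound over the $O(p^2)$ pairs gives

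$$
\max|(\mathbb P_k-E)x\tilde x|=O_p\big(\sqrt{\ell_T/T}\big). \tag{A.2}
$$

**Step 2 (Plug-in error).** Put $\delta_1=\hat m_k-m$ and $\delta_2=\hat\beta_{h,k}-\beta_h-\theta_h\delta_1$. Then

$$
\mathbb P_k[\hat\xi(\hat\chi_h-\theta_h\hat\xi)-\xi\epsilon_h]
=-\delta_1'\mathbb P_k[X\epsilon_h]-\delta_2'\mathbb P_k[X\xi]+\delta_1'\mathbb P_k[XX']\delta_2 .
$$

We have $E[X\epsilon_h]=E[X\xi]=0$. By (A.2), the absolute value of the right side is at most

$$
(\|\delta_1\|_1+\|\delta_2\|_1+\|\delta_1\|_1\|\delta_2\|_1)\,O_p\big(\sqrt{\ell_T/T}\big)+C_0\|\delta_1\|_2\|\delta_2\|_2=o_p(T^{-1/2}).
$$

In the same way, $\mathbb P_k\hat\xi^2=\sigma^2+o_p(1)$. By reversibility, the mirror variables have the same population moments, so both conclusions hold for them too. Finally, the block averages of the oracle scores are $O_p(T^{-1/2})$. Taking ratios and averaging over $k$ proves the lemma. $\square$

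### Proof of Theorem 1

We use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that a sequence of experiments is locally asymptotically normal with nonsingular information $\mathcal J$, and that $\sqrt T(\theta_{T,\tau}-\theta)\to\dot\theta\tau$. The theorem then gives the inequality in (i) with covariance $\dot\theta\mathcal J^{-1}\dot\theta'$.

Lemma 1 and (2.1) give $\mathcal J=\dot\theta=V^{\rm rev}$. To check nonsingularity, note that $c'\epsilon_t$ has coefficients $c$ on $y_t,\dots,y_{t+H}$. By Lemma 3,

$$
c'Vc=\operatorname{Var}(c'\epsilon_t)/\sigma^2\ge C_0^{-2}\|c\|^2 .
$$

Since $\kappa\le C_0^2$, Theorem 2 bounds $V^{\rm rev}$ away from singularity. Neither Lemma 3 nor Theorem 2 uses the present theorem. This proves (i).

For (ii), apply Lemmas 1–2 and Le Cam's third lemma. Under $P_{T,\tau}$, the limits of the two estimators shift by $\Omega(\psi^s)\tau$ and $\Omega(\psi,\psi^s)\tau$. Both equal $V^{\rm rev}\tau$, the shift of the target. $\square$

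### Proof of Lemma 3

The matrix $U=f^{-1/2}\Psi$ is unitary. Put $v_1=Ue_d$ and $v_2=Uq$. Then

$$
\tilde A:=f^{-1/2}Af^{1/2}=v_2v_1^*,\qquad v_1'v_2=\nu .
$$

The two factors in (3.1) have symbols $(\Psi^*)^{-1}e_d$ and $(\Psi^*)^{-1}q$. The symbol $G$ of $c'\psi_t$ therefore satisfies $f^{1/2}Gf^{1/2}=\tilde A+\tilde A^*$. Since $e_d'q$ is a polynomial vanishing at zero,

$$
\int\operatorname{tr}\tilde A^2=\int(e_d'q)^2=0 .
$$

By (2.2),

$$
c'Vc=\tfrac12\int\|\tilde A+\tilde A^*\|^2=\int\|\tilde A\|^2=\int\|q\|^2 .
$$

Because $f$ is real, $\|\tilde A\|^2=\|\operatorname{Re}A\|_f^2+\|\operatorname{Im}A\|_f^2$. This proves the first identity.

Next let $Y=\operatorname{Re}\tilde A$, so that $\|Y\|=\|\operatorname{Re}A\|_f$ and $f^{1/2}(\operatorname{Re}G)f^{1/2}=Y+Y'$. Then

$$
c'V^{\rm rev}c=\tfrac12\int\|Y+Y'\|^2=\int\|Y\|^2+\int\operatorname{tr}Y^2 .
$$

Finally,

$$
\operatorname{tr}Y^2=\tfrac12\operatorname{Re}\operatorname{tr}\tilde A^2+\tfrac12\operatorname{tr}(v_2v_1^*\bar v_2v_1')=\tfrac12\operatorname{Re}\operatorname{tr}\tilde A^2+\tfrac12|\nu|^2 .
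$$

Integration proves the second identity. $\square$

Beyond (3.1), this proof does not use the triangular form of $\Psi_0$. It remains valid when $\Psi$ and $f$ are replaced by $D\Psi$ and $DfD'$, for real invertible $D$, with $q$ and $e_d$ unchanged.

### Proof of Theorem 2

By the last observation, it suffices to treat the case in which $f(z)$ itself has condition number at most $\kappa$ for all $z$, and then to take the infimum over $D$.

**Step 1 (All horizons).** Every matrix $M$ satisfies $\kappa^{-1}\|M\|^2\le\|M\|_f^2\le\kappa\|M\|^2$. The entries of $A$ are analytic and real at zero, so

$$
\int\|\operatorname{Re}A\|^2-\int\|\operatorname{Im}A\|^2=\sum_{i,j}\operatorname{Re}\int A_{ij}^2=\|A(0)\|^2\ge0 .
$$

It follows that

$$
\int\|\operatorname{Im}A\|_f^2\le\kappa\int\|\operatorname{Im}A\|^2\le\kappa\int\|\operatorname{Re}A\|^2\le\kappa^2\int\|\operatorname{Re}A\|_f^2 .
$$

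Lemma 3 now gives (i).

**Step 2 (Impact).** At horizon zero, $q=q_0$ is constant. Hence

$$
F=\Psi(q_0e_d'+e_dq_0')\Psi^{-1}=f^{1/2}(\tilde A+\tilde A^*)f^{-1/2}
$$

is analytic. With $S=Y+Y'$, we have $\operatorname{Re}F=f^{1/2}Sf^{-1/2}$ and $V^{\rm rev}_{00}=\frac12\int\|S\|^2$.

Write $\operatorname{sym}M=(M+M')/2$. In a real orthonormal eigenbasis of $f(z)$, with eigenvalues $f_i$, the entries of $\operatorname{sym}\operatorname{Re}F$ are

$$
\tfrac12\Big(\sqrt{f_i/f_j}+\sqrt{f_j/f_i}\Big)S_{ij}.
$$

The square of the factor multiplying $S_{ij}$ is at most $(1+\kappa)^2/(4\kappa)$. Using $\int F=F(0)$ and Jensen's inequality,

$$
\frac{(1+\kappa)^2}{4\kappa}\int\|S\|^2\ \ge\ \|\operatorname{sym}F(0)\|^2\ \ge\ \operatorname{tr}F(0)^2\ =\ 2\|q_0\|^2\ =\ 2V_{00}.
$$

This proves (ii). $\square$

### Proof of Theorem 3(i)

**Step 1 (Reduction to a scalar problem).** Let $\phi$ and $\gamma$ be real polynomials, positive at zero and without zeros in the closed unit disc. Take $d_t$ and $y_t$ independent, with unit innovation variances and autoregressive polynomials $\phi\gamma$ and $\phi$. This is a reversible VAR, and the ratio of its two spectral densities is $|\gamma|^2$. Thus $\kappa\le\kappa_0$ whenever $\kappa_0^{-1}\le|\gamma|^2\le\kappa_0$ on the circle.

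Write $1/\phi=\sum_jb_jz^j$ and $\pi_h(z)=\sum_{j=0}^hb_{h-j}z^j$. At horizon $h$ we have $q=\pi_he_y/\sigma$, $A=\pi_h\gamma\,e_ye_d'/\sigma$ and $\nu=0$. Lemma 3 gives

$$
\frac{V_{hh}}{V^{\rm rev}_{hh}}=\mathcal R(\pi_h\gamma,|\gamma|^2),\qquad
\mathcal R(F,v):=\frac{\int|F|^2/v}{\int(\operatorname{Re}F)^2/v}.
$$

**Step 2 (A nearly extremal pair).** Let $v=\kappa_0$ where $\cos2\omega>0$, and $v=1/\kappa_0$ elsewhere. For $0<r<1$, let $F_r(z)=z(1+rz^4)^{-1/2}$. Then

$$
F_r^2=\frac{(1+r)\cos2\omega+i(1-r)\sin2\omega}{|1+rz^4|^2}.
$$

Rotation by a quarter turn preserves $|F_r|$ and exchanges the two level sets of $v$. Each therefore contributes the same amount $I_r$ to $\int|F_r|^2$. By Fatou's lemma, $I_r\to\infty$ as $r\uparrow1$.

Where $\cos2\omega\le0$, we have $|\operatorname{Re}F_r|\le|\operatorname{Im}F_r|$, and so $(\operatorname{Re}F_r)^2\le\frac12|\operatorname{Im}F_r^2|$. Moreover,

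$$
\int|\operatorname{Im}F_r^2|\le(1-r)\int|1+rz^4|^{-2}=\frac1{1+r}\le1 .
$$

Consequently,

$$
\mathcal R(F_r,v)\ge\frac{I_r(\kappa_0+1/\kappa_0)}{I_r/\kappa_0+\kappa_0/2}\longrightarrow1+\kappa_0^2 .
$$

Fix $r$ such that $\mathcal R(F_r,v)>1+\kappa_0^2-\eta$.

**Step 3 (Polynomial approximation).** The Fejér means of $v$ are even trigonometric polynomials with values in $[\kappa_0^{-1},\kappa_0]$, and they converge to $v$ almost everywhere. By the Fejér–Riesz theorem, each equals $|\gamma|^2$ for some $\gamma$ as in Step 1. Dominated convergence lets us fix $\gamma$ with $\mathcal R(F_r,|\gamma|^2)>1+\kappa_0^2-\eta$.

Let $\pi$ be the Taylor polynomial of $F_r/\gamma$ of degree $h$. If its coefficient on $z^h$ is zero, replace that coefficient by $1/h$. Then $\pi\gamma\to F_r$ uniformly on the circle, so

$$
\mathcal R(\pi\gamma,|\gamma|^2)>1+\kappa_0^2-\eta\quad\text{for all large }h .
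$$

Changing the sign of $\pi$ does not affect $\mathcal R$, so we may take its leading coefficient to be positive.

**Step 4 (Realization at one horizon).** The polynomial $\tilde\pi(z)=z^h\pi(1/z)$ is positive at zero. Let $\Pi$ be the Taylor polynomial of degree $h$ of $\log\tilde\pi$ at zero. The function $e^{-\Pi}$ is entire and has no zeros. One of its Taylor polynomials of degree at least $h$ therefore has no zeros in the closed disc. Take it as $\phi$. Then $1/\phi=\tilde\pi+O(z^{h+1})$, so $\pi_h=\pi$, and Step 1 completes the proof. $\square$

### Proof of Theorem 3(ii)

If $\kappa_0\le100$, white noise suffices, because the gain is at least one. Otherwise put $M=(\kappa_0-1)/2$. We make the outcome innovation nearly a symmetric filter of the data, and the policy innovation nearly an antisymmetric one.

**Step 1 (The process).** Choose a Fejér mean $s(\omega)$ of $\operatorname{sign}(\omega)$ with $\int(1-s^2)^2\le1/M$. It is a sine polynomial with $|s|\le1$. Let $N$ exceed its degree.

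Let $Z^+$ and $Z^-$ be independent bivariate Gaussian processes, with first coordinates $y$ and $d$ respectively, and with

$$
f_\pm^{-1}=r_\pm r_\pm'+M^{-1}I,\qquad r_+=(\cos N\omega,\ 1)',\qquad r_-=(\sin N\omega,\ s(\omega))'.
$$

These inverse spectra are real, even trigonometric polynomials with eigenvalues in $[M^{-1},2+M^{-1}]$. The joint process is therefore a reversible VAR$(2N)$ with $\kappa\le2M+1=\kappa_0$.

**Step 2 (Two filters).** Define the real polynomial vectors

$$
b_+=z^Nr_+=\big(\tfrac12(1+z^{2N}),\ z^N\big)',\qquad
b_-=-iz^Nr_-=\big(\tfrac12(1-z^{2N}),\ -iz^Ns\big)'.
$$

Both equal $(\frac12,0)'$ at zero, and their coefficients satisfy $b_{\pm,2N-j}=\pm b_{\pm,j}$. Put $x_t^\pm=\sum_jb_{\pm,j}'Z^\pm_{t-j}$. Then $(x_t^\pm)^{\leftarrow}=\pm x^\pm_{t+2N}$, so the symmetrization of $x_t^-x_t^+$ has zero long-run variance. The spectral density of $x^\pm$ is

$$
r_\pm'f_\pm r_\pm=\frac{\|r_\pm\|^2}{\|r_\pm\|^2+M^{-1}}\le1 .
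$$

**Step 3 (The filters are nearly innovations).** Let $e_t^\pm$ be the residual from projecting $x_t^\pm$ on the past of $Z^\pm$. Then $e_t^-=\xi_t/2$ and $e_t^+=\epsilon_{t,0}/2$.

Drop the sign from the notation, and write $e_t=\sum_j\tilde b_j'Z_{t-j}$, where $\tilde b(0)=(\frac12,0)'$. Let $b^{(2)}$ be the second entry of $b$, and put $a=(2,-b^{(2)})'$. Then $\|a\|^2\le5$ on the circle. Also $b'a=1$ for the plus sign, and $b'a=1-z^{2N}(1-s^2)$ for the minus sign. Since $s^2$ has degree below $2N$, in both cases

$$
\int a^*f^{-1}a=\int|b'a|^2+M^{-1}\int\|a\|^2\le1+6/M .
$$

The mean value property and the Cauchy–Schwarz inequality give

$$
1=\Big|\int\tilde b'a\Big|^2\le\operatorname{Var}(e_t)\,(1+6/M).
$$

Since $\operatorname{Var}(x_t)\le1$, it follows that $\operatorname{Var}(x_t-e_t)=\operatorname{Var}(x_t)-\operatorname{Var}(e_t)\le6/M$.

**Step 4 (The gain).** The product of two independent centered processes with spectral densities $f_1$ and $f_2$ has long-run variance $\int f_1f_2$. Hence $\Omega(e^-e^+)\ge(1+6/M)^{-2}$. In the decomposition

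$$
e^-e^+-x^-x^+=(e^--x^-)e^++x^-(e^+-x^+),
$$

the processes $e^+$ and $x^-$ have spectral density at most one. Each term on the right thus has long-run variance at most $6/M$, and their sum at most $24/M$.

Symmetrization is a contraction and removes $x^-x^+$. Since $\psi_{t,0}$ is proportional to $e_t^-e_t^+$,

$$
\frac{V_{00}}{V^{\rm rev}_{00}}\ge\frac{M}{24(1+6/M)^2}\ge\frac{\kappa_0}{100}.\qquad\square
$$

### Proof of Proposition 1

**Step 1 (Diagonalization).** The matrix $\Gamma(0)$ is positive definite and $\Gamma(1)$ is symmetric, so a real congruence diagonalizes both. It also diagonalizes the autoregressive matrix $\Gamma(1)\Gamma(0)^{-1}$. After rescaling,

$$
D\Psi(z)=\operatorname{diag}\{(1-\lambda_iz)^{-1}\}\,O,
$$

with real $\lambda_i$ and orthogonal $O$. Work in these coordinates, and put $\pi=Oq$ and $a=Oe_d$. Then $A_{ij}=\pi_ia_j(1-\lambda_jz)/(1-\lambda_iz)$. Using $2(\operatorname{Re}x)^2=|x|^2+\operatorname{Re}x^2$,

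$$
\int\|\operatorname{Re}A\|_f^2=\frac12\sum_{i,j}a_j^2\Big\{\int|\pi_i|^2+\int\pi_i^2S_{\lambda_j,\lambda_i}\Big\},\qquad
S_{\lambda,\mu}=\frac{(1-\lambda z)(z-\mu)}{(1-\mu z)(z-\lambda)} .
$$

**Step 2 (A form of rank two).** For a real polynomial $g=\sum_kg_kz^k$, put

$$
x_1=g_0,\qquad x_2=\sqrt{1-\lambda^2}\sum_{k\ge1}g_k\lambda^{k-1},\qquad \zeta=\frac{\lambda-\mu}{1-\lambda\mu}.
$$

The numbers $x_1$ and $x_2$ are the inner products of $g$ with two orthonormal functions, so $x_1^2+x_2^2\le\int|g|^2$. For $\lambda\ne0$, the residues at $0$ and $\lambda$ give $\int g^2S_{\lambda,\mu}=\{\mu g(0)^2+\zeta(1-\lambda^2)g(\lambda)^2\}/\lambda$. This rearranges to

$$
\int g^2S_{\lambda,\mu}=\{1-\zeta(\lambda-\mu)\}x_1^2+2\zeta\sqrt{1-\lambda^2}\,x_1x_2+\zeta\lambda x_2^2, \tag{A.3}
$$

which extends to $\lambda=0$ by continuity. The form has trace $1+\mu\zeta$ and determinant $\mu\zeta$, so its eigenvalues are $1$ and $\mu\zeta$. Since $1+\mu\zeta=(1-\mu^2)/(1-\lambda\mu)$,

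$$
\int|g|^2+\int g^2S_{\lambda,\mu}\ \ge\ \min\Big\{1,\frac{1-\mu^2}{1-\lambda\mu}\Big\}\int|g|^2 .
$$

For constant $g$, the left side equals $g^2(2-\lambda^2-\mu^2)/(1-\lambda\mu)$. Both bounds now follow from Lemma 3, because $\sum_ja_j^2=1$ and $\sum_i\int|\pi_i|^2=c'Vc$.

**Step 3 (Sharpness).** Take a diagonal system in which $d_t$ and $y_t$ have roots $\lambda$ and $\mu$. Then $\nu=0$ and $q=ge_y$, where $g$ ranges over all real polynomials of degree at most $H$ as $c$ varies.

Choosing the maximizing pair of roots and a constant $g$ attains the second bound. If the first constant exceeds two, choose its maximizing pair and let $g$ approximate the eigenfunction of (A.3) with eigenvalue $\mu\zeta$. If it equals two, take any pair and $g=z^2-\lambda z$, for which $x_1=x_2=0$. $\square$

### Proof of Proposition 2

The matrices $\Psi_j$ decay geometrically. At horizon $h$, therefore, $q=\sigma^{-1}z^h\Psi^*e_y+o(1)$ uniformly on the circle. By Lemma 3, $V_{hh}\to V_\infty:=\operatorname{Var}(y_t)/\sigma^2$.

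Similarly, $\tilde A=z^h\tilde A_\infty+o(1)$ for a fixed continuous function $\tilde A_\infty$. By the Riemann–Lebesgue lemma,

$$
\int\|\operatorname{Re}\tilde A\|^2=\tfrac12\int\|\tilde A\|^2+\tfrac12\operatorname{Re}\int z^{2h}\operatorname{tr}(\tilde A_\infty\tilde A_\infty')+o(1)\ \to\ \tfrac12V_\infty .
$$

Finally, $\nu=\sigma^{-1}z^he_y'\Psi e_d+o(1)$ and $e_y'\Psi_je_d=\sigma\theta_j$. Hence $\int|\nu|^2\to\sum_j\theta_j^2=s_dV_\infty$, and $V^{\rm rev}_{hh}\to(1+s_d)V_\infty/2$. We have $s_d<1$ because $y_t$ loads on its own shock. $\square$
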